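# Beyond the Degree: Learning Input-Convex Polynomial Networks of Any Depth in Polynomial Time with Complex Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth-$L$ network of width at most $d$ with activation $t^k$ has at most $Ld^2$ weights, but its degree is $k^{L-1}$. Tang, Chen, Ding and Fang (2026) recover input-convex networks of this kind from $d^{L^2+O(L)}$ queries under a spectral-gap assumption. We ask whether convexity makes the cost polynomial in the *size* of the network, and show that it does.

Every full-column-rank network with even $k\ge4$, nonnegative higher-layer weights and no unused neuron can be recovered to accuracy $\delta$ in time $\mathrm{poly}(d,L,\log K,\log(1/\delta))$, where $K$ bounds the conditioning. No spectral gap is needed. The queries are at complex inputs, and each answer needs only $O(L\log K+\log(1/\delta))$ bits. The starting point is that the weights of a layer are the normals at the contact points of a John ellipsoid, whatever the later layers are. For the first layer, real queries suffice and the cost is independent of depth. For the whole class, we prove that real queries require exponentially many bits.

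## 1 Introduction

Input-convex networks (Amos et al., 2017) are convex in their input because their activations are convex and their higher-layer weights are nonnegative. Tang et al. (2026) use this property to recover the parameters of deep polynomial networks. They sample from a sublevel set, diagonalize a product of two second-moment matrices, and remove one layer at a time. Their query bound is
$$\widetilde O_{k,L}\big(dr+r^{L^2+O(L)}\gamma^{O(L)}\kappa^{O(L^2)}\delta^{-2e}\big),$$
where $r$ is the largest hidden width, $\kappa$ measures conditioning, and $1/\gamma$ is an assumed spectral gap.

This bound is polynomial only at fixed depth. Algebraic reconstruction methods do not remove the difficulty, because interpolation costs at least the degree $k^{L-1}$. Yet a convex body can be explored at a cost unrelated to the degree of its boundary. This suggests the following question.

> Can each layer be read off the shape of a sublevel set at a cost independent of the layers above it, and can the whole network then be recovered in time polynomial in its size?

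The answer to both parts is yes. Consider the ellipsoid of largest volume inside $\{f^\star\le1\}$, taken within the span of the first-layer weights. It touches the boundary at exactly $2r$ points, and the normals at these points are the first-layer weights. We locate the points using a fourth-moment tensor, for which we *prove* a spectral gap of order $r^{-2}$ that does not depend on the later layers. We then refine them by a procedure whose error is linear in the oracle error. Each layer therefore consumes only $O(\log K)$ bits of precision.

To reach later layers we query at complex inputs, as Tang et al. do. They simulate one such query by $O(k^{L-1})$ real queries. We show that an exponential loss is unavoidable for our class. With real queries of polynomial precision, even approximating the network within a factor of two on real inputs takes exponentially many queries.

## 2 Related Work

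**Parameter Recovery in Neural Networks.** The closest work is Tang et al. (2026). We take from it the model, the use of sign symmetry, and the inversion of a recovered prefix through complex roots. Usevich et al. (2025) study identifiability of deep polynomial networks. For ReLU networks, Daniely and Granot (2023) prove polynomial-time extraction at depth three under structural conditions. Attacks on deeper networks rest on further assumptions or heuristic analyses (Rolnick and Kording, 2020; Carlini et al., 2020; Canales-Martínez et al., 2024). We know of no earlier worst-case recovery guarantee for fully connected nonlinear networks that is polynomial in width and depth jointly.

**Algebraic Reconstruction.** There are efficient algorithms for sums of powers of linear forms (Kayal, 2011; Koiran and Saha, 2021) and of low-degree polynomials (Garg et al., 2020; Shpilka and Tal, 2026; Kaplan et al., 2026). They concern circuits of constant depth, and their cost grows polynomially with the degree. Ours grows polylogarithmically. An exponential separation between real and complex queries of bounded precision has appeared for a different task, the interactive verification of polynomial sums (arXiv:2612.29891).

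**Hidden Bases and Convex Geometry.** Linear images of cubes and $\ell_p$ balls can be learned through independent component analysis (Frieze et al., 1996; Anderson et al., 2013). Belkin et al. (2018) recover the hidden basis of a *separable* function, and identify convexity in the squared coordinates as the key property. We use that property without separability.

Sign-invariant fourth-order tensors were studied by Mesters and Zwiernik (2024), and more general ones by Ribot et al. (2025). Their identifiability results assume that certain quantities are distinct, which we do not need. Three further ingredients have precedents:

- eigenmatrices of a fourth-order tensor (Cardoso and Souloumiac, 1993);
- orthogonalization through a sign-symmetric convex body (Anderson et al., 2015);
- the $\ell$-position of a norm (Figiel and Tomczak-Jaegermann, 1979).

## 3 Problem Setup and Preliminaries

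Let $d=r_0\ge r=r_1\ge\cdots\ge r_{L-1}\ge2$, let $W_\ell\in\mathbb R^{r_{\ell-1}\times r_\ell}$, and let $W_L=a\in\mathbb R^{r_{L-1}}$. Powers of vectors are coordinatewise. The suffixes and the target are
$$h^{(L-1)}(u)=a^\top u^k,\qquad h^{(\ell)}(u)=h^{(\ell+1)}(W_{\ell+1}^\top u^k),\qquad f^\star(x)=h^{(1)}(W_1^\top x).$$
The degree of $h^{(\ell)}$ is $q_\ell=k^{L-\ell}$. Put $q=q_1$, and let $N=\sum_{\ell<L}r_{\ell-1}r_\ell$ be the number of hidden weights.

Unmarked norms are Euclidean or operator norms, and $g$ is a standard Gaussian vector. The letters $c,C$ denote absolute constants. In particular, **no constant depends on $k$ or $L$**.

**Definition 3.1 (Queries).** A *$B$-bit query* at $z\in\mathbb C^d$ returns an arbitrary nonnegative number within $2^{-B}\|z\|$ of $|f^\star(z)|^{1/q}$.

Under the assumptions below, $|f^\star(z)|^{1/q}\le K^3\|z\|$. Such a query can thus be answered from $B+O(\log K)$ significant bits of $f^\star(z)$, or from that many tests of the form $|f^\star(tz)|\le1$. Time is counted in real arithmetic, with roots, symmetric eigendecompositions and Gaussian sampling as primitives.

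### 3.1 Assumptions

**Assumption 3.2 (Input convexity).** The integer $k\ge4$ is even, and $W_2,\dots,W_L$ are entrywise nonnegative.

**Assumption 3.3 (Nondegeneracy).** The learner knows the architecture and a number $K\ge\max\{d,k,L\}$ such that all singular values of $W_1,\dots,W_L$ lie in $[1/K,K]$, and every row of $W_2,\dots,W_L$ has an entry at least $1/K$.

Only $\log K$ enters our bounds. For rational weights with full column rank and no zero row after the first layer, $\log K$ is polynomial in the description length. Thus Assumption 3.3 is essentially qualitative.

**Definition 3.4 (Canonical weights).** Let $\Lambda_0=I$ and $\Lambda_\ell=\operatorname{diag}(\lambda_{\ell,i})$, where $\lambda_{\ell,i}=h^{(\ell)}(e_i)^{1/q_\ell}$. Set
$$\overline W_\ell=\Lambda_{\ell-1}^{-k}W_\ell\Lambda_\ell,\qquad \overline a=\mathbf 1,\qquad p_\ell(u)=h^{(\ell)}(\Lambda_\ell^{-1}u)^{1/q_\ell}.$$

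The canonical weights fix the scale of each neuron. They define the same function $f^\star$, with suffixes $p_\ell^{q_\ell}$.

**Definition 3.5.** A norm $p$ on $\mathbb R^r$ is *4-convex* if
$$p(u)^4=\max_{c\in\mathcal C}\sum_i c_iu_i^4$$
for a compact set $\mathcal C\subset\mathbb R^r_{\ge0}$. It is *normalized* if $p(e_i)=1$ for all $i$.

This is 4-convexity with constant one in the sense of Banach lattices (Lindenstrauss and Tzafriri, 1979). Normalization means that $\max_{c\in\mathcal C}c_i=1$, so
$$\|u\|_\infty\le p(u)\le\|u\|_4\le\|u\|.\tag{1}$$
Every $p_\ell$ is normalized and 4-convex (Lemma A.1).

### 3.2 Challenges

**Convexity and Symmetry Do Not Suffice.** Without a spectral gap, the axes of a sign-symmetric convex body can be hard to find. This happens even when Definition 3.5 holds with exponent $2$ in place of $4$.

**Proposition 3.6.** Let $p(u)=\max\{\|u\|/2,\|u\|_\infty\}$, and let $W$ be a uniformly random $r\times r$ orthogonal matrix. Consider an algorithm that makes $t$ exact queries to $p(W^\top\cdot)$ and outputs a unit vector $v$. Then $\|W^\top v\|_\infty>1/2$ with probability at most $2r(t+1)e^{-r/8}$.

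**Limitations of Real Queries.** Real inputs feed only nonnegative vectors to the second layer. On almost all of these, a neuron may be overwhelmed by the others.

**Proposition 3.7.** Let $d,L\ge3$ and $(5/4)^{q_2}>4d$. There is a distribution on networks with all hidden widths $d$, satisfying Assumptions 3.2 and 3.3 with $K=\max\{d,k,L,C\}$, and an oracle that evaluates $f^\star$ on $\mathbb R^d$ with relative error at most $2^{-q_2/6}$, with the following property. An algorithm making $t$ queries outputs a function within a factor $2$ of $f^\star$ on all of $\mathbb R^d$ with probability at most $(t+2)e^{-(d-2)/576}$.

Both propositions are proved in Appendix F.

## 4 Algorithm

### 4.1 Derived Oracles

Layer $\ell$ is recovered from approximate values of the seminorm $\phi_\ell(y)=p_\ell(\overline W_\ell^\top y)$. By homogeneity it suffices to evaluate it at unit vectors $y$.

Given estimates $\widehat W_j$ for $j<\ell$, put $z_{\ell-1}=y$. For $j=\ell-1,\dots,1$, choose $\xi_j\in\mathbb C^{r_j}$ with $\xi_j^k=z_j$, and set
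$$z_{j-1}=\widehat W_j(\widehat W_j^\top\widehat W_j)^{-1}\xi_j.\tag{2}$$
Query $z_0$ and raise the answer to the power $k^{\ell-1}$. For $\ell=1$ this is a real query.

### 4.2 Layerwise Recovery

Let $\phi(x)=p(W^\top x)$ with $W\in\mathbb R^{n\times r}$, and let $\widetilde\phi$ be the available oracle. For $A\in\mathbb R^{n\times r}$ define
$$Z(A)=\mathbb E\,\phi(Ag)^4,\qquad J(A)=\frac{\mathbb E[\phi(Ag)^4(gg^\top-I)]}{4Z(A)}.$$
Let $\mathbf{He}_4(g)$ be the fourth Hermite tensor. The entry in which each index $i$ occurs $m_i$ times is $\prod_i\mathrm{He}_{m_i}(g_i)$.

**Algorithm 1 (Contact-point recovery).**

1. **Position.** Start from a Gaussian matrix $A$. Apply multiplicative gradient steps until $J(A)\approx I/r$. Rescale so that $1\le Z(A)\le2$.
2. **Tensor.** Form a symmetric estimate $\widehat T$ of $\mathbb E[\phi(Ag)^4\mathbf{He}_4(g)]$.
3. **Splitting.** Compute a top eigenvector of $\widehat T$ as a quadratic form on traceless symmetric matrices. Split $\mathbb R^r$ at the largest gap in the spectrum of that matrix. Recurse in both parts until they are lines, spanned by unit vectors $\widehat o_j$.
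4. **Refinement.** Set $v_j=A\widehat o_j/\widetilde\phi(A\widehat o_j)$. Use central differences at the $v_j$ to improve them, and then to read off $W$.

The step sizes and stopping rules are given in Appendices B and C. The same algorithm handles the last hidden layer. The output weights need no separate stage, since $\overline a=\mathbf 1$.

## 5 Main Results

Below, $\widetilde O$ hides factors polylogarithmic in the quantity it encloses and in the inverse failure probability.

**Theorem 5.1 (Parameter recovery).** Suppose that Assumptions 3.2 and 3.3 hold. Let $0<\delta<1/2$ and $B=C(L\log K+\log(1/\delta))$. Our algorithm makes
$$\widetilde O(Lr^{24}\log K)+O(NB)$$
$B$-bit queries and runs in time $\mathrm{poly}(d,B)$. With probability at least $0.99$, its output satisfies
$$\max_{\ell<L}\|\widehat W_\ell-\overline W_\ell\|\le\delta,$$
up to the order of the neurons in each layer and the signs of the first-layer columns.

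The main ingredient does not refer to depth at all.

**Theorem 5.2 (One layer).** Let $p$ be a normalized 4-convex norm on $\mathbb R^r$. Let $W\in\mathbb R^{n\times r}$ have singular values in $[1/M,M]$, where $M\ge n\ge r\ge2$. Suppose that an oracle returns $p(W^\top x)$ within $\eta\|x\|$ at real $x$, where $0<\eta\le M^{-C}$. Then Algorithm 1 makes
$$\widetilde O(r^{24}\log M)+O(nr\log(1/\eta))$$
queries and runs in time polynomial in this number. With probability at least $0.99$ it returns $W$ within $M^C\eta$, up to the order and signs of the columns.

By Lemma A.1, this applies to any function $H((W^\top x)^k)$ with $H$ continuous, convex and nondecreasing, $H(0)<1$, and $\{H\le1\}$ bounded in the orthant. For example, $H$ may be a ReLU network with nonnegative weights, of any depth and width. The oracle is obtained by bisection from membership queries to the single set $\{x:H((W^\top x)^k)\le1\}$, and the columns of $W$ are recovered up to scale.

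**Corollary 5.3 (Uniform approximation).** Suppose also that $r_1=d$, and let $0<\varepsilon<1/2$. With $B=C(L\log K+\log(1/\varepsilon))$, the network $\widehat f$ returned in Theorem 5.1 satisfies $|\widehat f(x)-f^\star(x)|\le\varepsilon f^\star(x)$ for every $x\in\mathbb R^d$.

Take $k=4$ and $L=d$. Corollary 5.3 then solves with $\mathrm{poly}(d)$ bits of complex data a task that, by Proposition 3.7, needs $2^{\Omega(d)}$ bits of real data.

**Corollary 5.4 (Real queries).** Theorem 5.1 holds with each query replaced by $2q+1$ real evaluations of $f^\star$ to $O(qB)$ significant bits. Under the assumptions of Tang et al. (2026), *without* their spectral gap, the weights in their normalization are recovered to accuracy $\delta$ from
$$k^{L-1}\big(\widetilde O(Lr^{24}\log K)+O(NB)\big)$$
real queries, where $K=\max\{k,L,d\kappa\}$.

## 6 Proof Sketch

### 6.1 The John Ellipsoid

Suppose that $d=r$. By (1), the body $\{p_1\le1\}$ lies between the Euclidean unit ball and the cube $[-1,1]^r$. The ball is the ellipsoid of largest volume in the cube, so it is also the John ellipsoid of the body (John, 1948). A contact point satisfies $1=p_1(u)\le\|u\|_4\le\|u\|=1$, which forces $u=\pm e_i$.

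Hence the John ellipsoid of $\{f^\star\le1\}$ is $\{\|\overline W_1^\top x\|\le1\}$. Its tangent hyperplanes at the contact points are $\langle\overline w_{1,i},x\rangle=\pm1$. This argument proves identifiability only. The norm of Proposition 3.6 has the same ellipsoid and the same contact points, and they cannot be found efficiently.

### 6.2 Dependence on Depth and Accuracy

Step 1 makes the hidden axes nearly orthogonal. On a circle in the plane of two axes, $p^4$ is a convex function of $\cos2\vartheta$. Its $\cos4\vartheta$ coefficient is therefore nonnegative, and 4-convexity makes the Gaussian average of this coefficient $\Omega(r^{-2})$. This forces the top eigenmatrix in Step 3 to be nearly diagonal in the hidden basis.

Steps 1–3 need only inverse-polynomial accuracy. By (1), $p$ is linear near each contact point up to a fourth-order error, and Step 4 uses this to converge geometrically to the noise level. Passing to the next layer multiplies the error by $K^{O(1)}$, so $O(L\log K)$ extra bits suffice for all layers.

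## 7 Conclusion

Input-convex polynomial networks of full column rank can be recovered in time polynomial in their size from complex queries, and not from real queries of polynomial precision. We have not optimized the exponent $24$.

One case remains open. In the normalization of Tang et al., the hard instances of Proposition 3.7 have extremely poor row balance. We do not know whether real queries allow time polynomial in $L$ when their row-balance constant is bounded below.

---

**Roadmap of the Appendix.** Appendix A contains the geometry. Appendices B and C analyze Algorithm 1 and prove Theorem 5.2. Appendix D controls complex perturbations, Appendix E proves Theorem 5.1 and its corollaries, and Appendix F proves the lower bounds.

## A Geometry of 4-Convex Norms

The first lemma explains why the later layers can be ignored.

**Lemma A.1.** Let $H:\mathbb R^r_{\ge0}\to\mathbb R$ be continuous, convex and coordinatewise nondecreasing, with $H(0)<1$ and $\{H\le1\}$ bounded. Then the gauge of $\{u:H(u^k)\le1\}$ is a 4-convex norm. In particular, each $p_\ell$ is normalized and 4-convex.

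*Proof.* Since $k\ge4$, the set $\mathcal Q=\{s\ge0:H(s^{k/4})\le1\}$ is convex. It is compact, it is closed under decreasing coordinates within the orthant, and it contains all small $s\ge0$. Hence
$$\mathcal C=\{c\ge0:\langle c,s\rangle\le1\text{ for all }s\in\mathcal Q\}$$
is compact.

If $s\ge0$ lies outside $\mathcal Q$, choose $c$ with $\langle c,s\rangle>1\ge\max_{\mathcal Q}\langle c,\cdot\rangle$. The positive part of $c$ satisfies the same inequalities, so it belongs to $\mathcal C$. Thus $u^4\in\mathcal Q$ exactly when $\max_{\mathcal C}\langle c,u^4\rangle\le1$.

For a suffix, $H$ is a composition of nonnegative linear maps and $k$-th powers, so it is convex and nondecreasing. It is homogeneous, and it is positive away from $0$ because no row vanishes. Normalization holds by Definition 3.4. ∎

**Lemma A.2.** The singular values of each $\overline W_\ell$ lie in $[K^{-3},K^3]$.

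*Proof.* We show by backward induction that $K^{-1/3}\le\lambda_{\ell,i}\le K^{1/3}$ and $K^{-4/3}\le\lambda_{\ell,i}^k\le K^{4/3}$. The second pair of bounds implies the first.

At the top, $\lambda_{L-1,i}^k=a_i\in[1/K,K]$. Below it, $\lambda_{\ell,i}^k=p_{\ell+1}(\Lambda_{\ell+1}w)$, where $w$ is row $i$ of $W_{\ell+1}$. Since $\|w\|_\infty\ge1/K$ and $\|w\|\le K$, (1) completes the induction. The formula for $\overline W_\ell$ now gives the claim. ∎

**Lemma A.3 (Flatness at contact points).** Let $p$ be normalized and 4-convex, and let $0<t\le1/8$. Then $\omega_j(u)=p(u)-u_j$ is $10t^3$-Lipschitz on the ball of radius $t$ about $e_j$.

*Proof.* On the ball of radius $2t$ we have $u_j\ge3/4$, and (1) gives
$$0\le\omega_j(u)\le(u_j^4+16t^4)^{1/4}-u_j\le4t^4/u_j^3\le10t^4.$$
A convex function with this oscillation is $(10t^4/t)$-Lipschitz on the concentric ball of radius $t$. ∎

## B Locating the Contact Points

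In Appendices B and C, $p$, $W$ and $M$ are as in Theorem 5.2, and $\phi(x)=p(W^\top x)$. This section proves the following statement.

**Proposition B.1.** Let $0<\zeta<1/2$, and suppose that $|\widetilde\phi(x)-\phi(x)|\le(\zeta/M)^C\|x\|$. Steps 1–3 use $\widetilde O(r^{24}\log M)$ queries. With probability at least $1-\zeta$, the matrix $V=(v_1,\dots,v_r)$ satisfies
$$\|W^\top V-\Pi\|\le\frac1{100\sqrt r},\qquad\|V\|\le(M/\zeta)^C,$$
for a signed permutation matrix $\Pi$.

### B.1 Initialization and Moment Estimation

Let $A_0\in\mathbb R^{n\times r}$ be standard Gaussian. Then $W^\top A_0=(W^\top W)^{1/2}G_0$, with $G_0$ a square standard Gaussian matrix. Considering the distance from each column to the span of the others gives $\Pr[\sigma_{\min}(G_0)\le s]\le r^{3/2}s$. So, with probability at least $1-\zeta/2$,
$$\sigma_{\min}(W^\top A_0)\ge\frac{\zeta}{4r^{3/2}M},\qquad\|A_0\|_F^2\le\frac{4nr}\zeta.\tag{3}$$

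On this event, (1) gives $\|x\|\le M_1\phi(x)$ on $\operatorname{col}(A_0)$, with $M_1=(M/\zeta)^{O(1)}$. All queries in this section lie in that subspace. We may therefore assume that the oracle has *relative* error $\tau\le cr^{-12}$, with $c$ as small as we wish.

The Gaussian Kahane–Khintchine inequality states that $\|\psi(g)\|_{L^s}\le C_s\|\psi(g)\|_{L^1}$ for every seminorm $\psi$ (Ledoux and Talagrand, 1991, Chapter 3). Let $\mathrm{He}$ be a product of Hermite polynomials of total degree at most four. Then $\phi(Ag)^4\mathrm{He}(g)/Z(A)$ has second moment $O(1)$.

A mean of $O(\alpha^{-2})$ noisy samples therefore estimates $\mathbb E[\phi(Ag)^4\mathrm{He}(g)]$ within $(\alpha+O(\tau))Z(A)$, with probability at least $3/4$. This holds for adversarial errors: apply Chebyshev's inequality to the exact samples and Markov's inequality to their absolute values. Taking medians of logarithmically many such means makes all estimates below valid with probability at least $1-\zeta/2$.

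In particular, $\widetilde O(r^4\theta^{-2})$ queries give $J(A)$ within $\theta/(4r)$ in Frobenius norm, for every $\theta$ used below.

### B.2 Making the Axes Orthogonal

Write $U=W^\top A$, and let $D$ be the diagonal matrix of row norms of $U$. Define the potential
$$\Phi(A)=\tfrac14\log Z(A)-\tfrac1r\log|\det U|.$$
By (1), $Z(A)\ge3\|D\|^4$, so Hadamard's inequality gives $\Phi\ge0$. By (3), $\Phi(A_0)=O(\log(M/\zeta))$.

**Lemma B.2.** Write $J=J(A)$.

(a) We have $\operatorname{tr}J=1$, and $Z(AG)^{1/4}\ge Z(A)^{1/4}\operatorname{tr}(JG)$ for every symmetric $G$.

(b) There is an absolute constant $C_1\ge1$ such that, for symmetric $Y$ with $\|Y\|_F\le1/2$,
$$\Phi(A(I+Y)^{1/2})\le\Phi(A)+\tfrac12\langle J-I/r,Y\rangle+C_1\|Y\|_F^2.$$

*Proof.* Let $\psi=\phi(A\,\cdot)$. Gaussian integration by parts gives
$$Z(A)\operatorname{tr}(JG)=\mathbb E[\psi(g)^3\langle\nabla\psi(g),Gg\rangle].$$
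For a norm, $\langle\nabla\psi(g),x\rangle\le\psi(x)$, with equality at $x=g$. Hölder's inequality now proves (a).

For (b), let $\rho$ be the density of $\mathcal N(0,I+Y)$ relative to $\mathcal N(0,I)$, and let $\rho_1(g)=1+\frac12\langle Y,gg^\top-I\rangle$. Direct computation gives
$$\mathbb E\rho^2=\det(I-Y^2)^{-1/2},\qquad\mathbb E\rho\rho_1=\mathbb E\rho_1^2=1+\tfrac12\|Y\|_F^2.$$
Hence
$$\mathbb E(\rho-\rho_1)^2\le(1-\|Y\|_F^2)^{-1/2}-1-\tfrac12\|Y\|_F^2\le\|Y\|_F^4.$$
By the Cauchy–Schwarz and Kahane–Khintchine inequalities,
$$Z(A(I+Y)^{1/2})=\mathbb E[\psi^4\rho]\le Z(A)\big(1+2\langle J,Y\rangle+C\|Y\|_F^2\big).$$
Combine this with $\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2$. ∎

**Lemma B.3.** For $Cr^2\tau\le\theta\le1/8$, a matrix $A$ with $\|rJ(A)-I\|_F\le\theta$ can be found with $\widetilde O(r^6\log(M/\zeta)+r^5\theta^{-2})$ queries.

*Proof.* Run phases with tolerances $\theta'=1/8,1/16,\dots$ until $\theta'\le\theta$. In a phase, put $\beta=\theta'/r$, and estimate $J-I/r$ by a symmetric matrix $X$ with Frobenius error at most $\beta/4$. If $\|X\|_F\le3\beta/4$, the tolerance is met and the phase ends. Otherwise replace $A$ by $A(I+Y)^{1/2}$, where
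$$Y=-\frac{\beta X}{8C_1\|X\|_F},$$
and repeat. By Lemma B.2(b), each step lowers $\Phi$ by at least $\beta^2/(64C_1)$. The first phase thus has $O(r^2\log(M/\zeta))$ steps.

A later phase starts with $\|rJ-I\|_F\le2\theta'$. For $G\succ0$, Lemma B.2(a) and the AM–GM inequality give
$$\Phi(AG)-\Phi(A)\ge\log\operatorname{tr}(JG)-\tfrac1r\log\det G\ge\tfrac1r\log\det(rJ)\ge-4\theta'^2/r.$$
Right multiplication by an orthogonal matrix does not change $\Phi$, so this bounds the total remaining decrease. Each later phase therefore has $O(r)$ steps. ∎

**Lemma B.4.** If $\|rJ(A)-I\|_F\le\theta\le1/8$, then $\|D^{-1}U-Q\|\le8\theta$ for an orthogonal matrix $Q$.

*Proof.* For a diagonal sign matrix $S$, let $G=(U^{-1}SUU^\top SU^{-\top})^{1/2}$. Then $\det G=1$. The vectors $UGg$ and $SUg$ have the same law, so $Z(AG)=Z(A)$. Lemma B.2(a) gives $\operatorname{tr}(J(G-I))\le0$. With $s=\|G-I\|_F$, it follows that $\operatorname{tr}(G-I)\le\theta s$.

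If $1+t_i$ are the eigenvalues of $G$, then
$$\operatorname{tr}(G-I)=\sum_i\big(t_i-\log(1+t_i)\big)\ge\frac{s^2}{2(1+s)}.$$
Thus $s\le4\theta$. The average of $G^2$ over all $S$ is $U^{-1}D^2U^{-\top}$, so its eigenvalues lie between $(1-4\theta)^2$ and $(1+4\theta)^2$. The singular values of $D^{-1}U$ are therefore within $8\theta$ of $1$. Take $Q$ to be its polar factor. ∎

### B.3 A Spectral Gap That Always Holds

The next lemma replaces the spectral-gap assumption.

**Lemma B.5.** Let $P(u)=\max_{c\in\mathcal C}\sum_ic_iu_i^4$, with $\mathcal C\subset[0,1]^r$ compact. Put
$$T=\mathbb E[P(g)\mathbf{He}_4(g)],\qquad\pi_i=\tfrac14\mathbb E[P(g)(g_i^2-1)].$$
Then $0\le\pi_i\le3\max_{\mathcal C}c_i$, and for all $i\ne j$,
$$T_{iiii}+T_{jjjj}-6T_{iijj}\ge\pi_i^2/41.$$

*Proof.* At almost every $u$, every maximizer $c=c(u)$ satisfies $u_i\partial_iP(u)=4c_iu_i^4$. Integration by parts gives $\pi_i=\mathbb E[c_i(g)g_i^4]$, which proves the first claim.

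Expanding the Hermite polynomials shows that the left side of the second claim equals
$$\Delta=\mathbb E[P(g)(g_i^4-6g_i^2g_j^2+g_j^4)].$$
Condition on $\varrho^2=g_i^2+g_j^2$ and on all other coordinates. Then $t=(g_i^2-g_j^2)/\varrho^2$ has density proportional to $(1-t^2)^{-1/2}$ on $[-1,1]$, and
$$g_i^4=\frac{\varrho^4(1+t)^2}4,\qquad g_j^4=\frac{\varrho^4(1-t)^2}4,\qquad g_i^4-6g_i^2g_j^2+g_j^4=\varrho^4(2t^2-1).$$
Thus $P=F(t)$ is a maximum of convex quadratics. Its distributional second derivative is a nonnegative measure, whose absolutely continuous part has density at least $c_i\varrho^4/2$.

The function $(1-t^2)^{3/2}$ and its derivative vanish at $\pm1$, and its second derivative is $3(2t^2-1)(1-t^2)^{-1/2}$. Integrating by parts twice yields
$$\mathbb E_t[F(t)(2t^2-1)]\ge\tfrac16\varrho^4\,\mathbb E_t[c_i(1-t^2)^2].$$
Since $\varrho^8(1-t^2)^2=16g_i^4g_j^4$, we obtain
$$\Delta\ge\tfrac83\,\mathbb E[c_i(g)g_i^4g_j^4]=\tfrac83\,\mathbb E[\chi(g_j)g_j^4],\tag{4}$$
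where
$$\chi(s)=\mathbb E[c_i(g)g_i^4\mid g_j=s]=\tfrac14\mathbb E[P(g)(g_i^2-1)\mid g_j=s].$$

We have $\chi\ge0$ and $\mathbb E\chi(g_j)=\pi_i$. Changing $g_j$ from $0$ to $s$ changes $P$ by at most $s^4$, so $|\chi(s)-\chi(0)|\le s^4/2$.

Put $s_0^4=\pi_i/18\le1/6$. For $|s|\le s_0$, let $s'=s+s_0\operatorname{sign}(s)$. Then $\chi(s)\le\chi(s')+9s_0^4$. The Gaussian density at $s$ is at most $e^{3s_0^2/2}\le2$ times the density at $s'$. Hence
$$\pi_i\le3\,\mathbb E[\chi(g_j)\mathbf 1_{|g_j|>s_0}]+\pi_i/2.$$
It follows that $\mathbb E[\chi(g_j)g_j^4]\ge s_0^4\pi_i/6=\pi_i^2/108$. Substituting in (4) finishes the proof. ∎

### B.4 Splitting the Tensor

**Lemma B.6.** Let $T$ be a symmetric 4-tensor with $\|T\|_F\le1$ that is invariant under all sign changes in an orthonormal basis $o_1,\dots,o_r$. Suppose that in this basis
$$T_{iiii}+T_{jjjj}-6T_{iijj}\ge\mu\qquad(i\ne j),$$
where $0<\mu\le1$. If $\|\widehat T-T\|_F\le\nu\le c\mu^2r^{-5}$, then Step 3 returns the $o_j$, up to order and sign, within $Cr^{5/2}\nu/\mu$.

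*Proof.* Step 3 does not depend on coordinates, so take $o_j=e_j$. We measure the distance between subspaces by the norm of the difference of their orthogonal projectors.

*One split.* Consider a split in any dimension between $2$ and $r$, with tensor error at most $2\nu$. On traceless symmetric matrices, $T$ is block diagonal. One block acts on diagonal matrices and the other on matrices with zero diagonal.

The second block has eigenvalues $2T_{iijj}$. In the first block, the unit matrix $(e_ie_i^\top-e_je_j^\top)/\sqrt2$ has Rayleigh quotient
$$\tfrac12(T_{iiii}+T_{jjjj}-2T_{iijj})\ge2T_{iijj}+\mu/2.$$
So the top eigenvalue of $\widehat T$ exceeds every eigenvalue of the second block by at least $\mu/2-2\nu\ge\mu/4$. Let $X$ be a corresponding eigenvector with $\|X\|_F=1$. Projecting its eigenvalue equation onto the second block shows that its off-diagonal part has Frobenius norm at most $8\nu/\mu$.

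Since $X$ is traceless with unit norm, two consecutive eigenvalues of $X$ differ by at least $r^{-3/2}$. Apply the Weyl and Davis–Kahan theorems to $X$ and its diagonal part. The two parts of the split are then within
$$\epsilon_1=16r^{3/2}\nu/\mu$$
of complementary coordinate subspaces.

*The recursion.* We show that each level adds at most $\epsilon_1$ to the error. Let the current subspace $\mathcal S$ be within $\epsilon\le r\epsilon_1$ of a coordinate subspace $\mathbb R^I$. Matching principal vectors gives an isometry $\iota:\mathbb R^I\to\mathcal S$. Its component in $\mathbb R^I$ is symmetric with eigenvalues in $[\sqrt{1-\epsilon^2},1]$, and its component orthogonal to $\mathbb R^I$ has norm at most $\epsilon$.

Expand $T(\iota\cdot,\iota\cdot,\iota\cdot,\iota\cdot)$ in these two components. Terms with exactly one orthogonal component vanish by sign invariance. The pullback of $\widehat T$ therefore differs from $T|_{\mathbb R^I}$ by at most $\nu+C\epsilon^2$. This is at most $2\nu$, because $\nu\le c\mu^2r^{-5}$.

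The first part of the proof now applies to the pullback. Moreover, $\iota$ moves every subspace of $\mathbb R^I$ by at most $\epsilon$. So the new errors are at most $\epsilon+\epsilon_1$. There are fewer than $r$ levels. ∎

*Proof of Proposition B.1.* Apply Lemma B.3 with $\theta=c_0r^{-19/2}$, where $c_0$ is a small constant. Rescale so that $1\le Z(A)\le2$, which gives $\|D\|\le1$. Let $Q$ be as in Lemma B.4, with rows $o_i$, and put $P(x)=p(DQx)^4$.

By (1), $|\phi(Ax)-p(DQx)|\le8\theta\|x\|$. The Hölder and Kahane–Khintchine inequalities then give
$$\|\phi(Ag)^4-P(g)\|_{L^2}\le C\theta\sqrt r.\tag{5}$$
In the basis $(o_i)$, Lemma B.5 applies to $P$, whose largest $i$-th coefficient is $D_{ii}^4$. By (5),
$$\pi_i\ge Z(A)\,o_i^\top J(A)o_i-C\theta\sqrt r\ge\frac1{2r}.$$
So the tensor $T$ of $P$ has gap at least $1/(164r^2)$, and $D_{ii}\ge(6r)^{-1/4}$.

Bessel's inequality gives $\|\mathbb E[F(g)\mathbf{He}_4(g)]\|_F\le\sqrt{24}\,\|F\|_{L^2}$ for every $F$. Hence $\|T\|_F\le C$. Together with (5), it also shows that $\widetilde O(r^{22})$ queries give $\|\widehat T-T\|_F\le Cc_0r^{-9}$.

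For small $c_0$, Lemma B.6 applies to $T/C$ and returns the $\pm o_j$ within $\epsilon=Cc_0r^{-9/2}$. After relabeling,
$$U\widehat o_j=\pm D_{jj}e_j+O(\epsilon),\qquad\phi(A\widehat o_j)=D_{jj}+O(\epsilon).$$
Therefore $\|W^\top V-\Pi\|\le Cr^{3/4}(\epsilon+\tau)\le1/(100\sqrt r)$. Finally, $\|v_j\|\le M_1\phi(v_j)\le2M_1$. The query count is dominated by Lemma B.3, where $r^5\theta^{-2}=O(r^{24})$. ∎

## C Refinement to the Noise Level

An error of order $\eta^{c}$ with $c<1$ would compound over the layers into an exponential demand for precision. We need an error linear in $\eta$.

**Proposition C.1.** Let $t=1/(100\sqrt r)$ and $0<\eta\le t^2/(4r)$. Suppose that $\|W^\top V_0-I\|\le t$. Suppose also that $|\widetilde\phi(x)-\phi(x)|\le\eta$ whenever $\|x\|\le3\|V_0\|+1$ and $\phi(x)\ge1/2$. Then $O(nr\log(1/\eta))$ queries give $\widehat W$ with $\|\widehat W-W\|\le1200M^3\eta$.

*Proof.* Write $W^\top V=I+E$ for the current matrix $V=(v_1,\dots,v_r)$. We maintain $\|E\|\le t$. For $z$ with $\|W^\top z\|\le2$, define $m(z)\in\mathbb R^r$ by
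$$m_j(z)=\frac{\widetilde\phi(v_j+tz)-\widetilde\phi(v_j-tz)}{2t}.$$
The points $u_\pm=W^\top(v_j\pm tz)$ are within $3t$ of $e_j$, so $p(u_\pm)\ge1/2$. The norm condition on the queries is checked at the end. We have
$$|m_j(z)-(W^\top z)_j|\le\frac{|\omega_j(u_+)-\omega_j(u_-)|}{2t}+\frac\eta t.\tag{6}$$
By Lemma A.3, $\omega_j$ is $270t^3$-Lipschitz on the ball of radius $3t$ about $e_j$.

*Improving the contact points.* Take $z=v_i$. Then $u_\pm$ is within $2\|E\|$ of $e_j\pm te_i$. Also $\omega_j(e_j+te_i)=\omega_j(e_j-te_i)$. For $i\ne j$ this is sign symmetry, and for $i=j$ both sides vanish. So the right side of (6) is at most $540t^2\|E\|+\eta/t$.

The matrix $G=(m(v_1),\dots,m(v_r))$ therefore equals $I+E+\Delta$, with $\|\Delta\|\le0.054\|E\|+r\eta/t$. Replace $V$ by $V(2I-G)$. The new error is $E'=-E^2-(I+E)\Delta$, and
$$\|E'\|\le\tfrac14\|E\|+2r\eta/t\le t.$$
After $O(\log(1/\eta))$ rounds, $\|E\|\le3r\eta/t$.

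*Reading the weights.* For $1\le i\le n$, start from $y=0$ and repeat the update
$$z=e_i/M-Vy,\qquad y\leftarrow y+m(z).$$
The residual $b=W^\top z$ initially has norm at most $1$. By (6), $\|m(z)-b\|\le\sqrt r\,(270t^3\|b\|+\eta/t)$. The new residual $b'=b-(I+E)m(z)$ thus satisfies
$$\|b'\|\le\tfrac14\|b\|+2r\eta/t\le1.$$
After $O(\log(1/\eta))$ rounds, $\|b\|\le3r\eta/t$.

Since $W^\top e_i/M=b+(I+E)y$, we always have $\|y\|\le3$. At the end, $\|W^\top e_i/M-y\|\le12r\eta/t$. Take $My$ as row $i$ of $\widehat W$. The total error is at most $12\sqrt n\,Mr\eta/t\le1200M^3\eta$.

Finally, $V=V_0(W^\top V_0)^{-1}(I+E)$ throughout, so $\|V\|\le2\|V_0\|$. Every query therefore has norm at most $2\|V_0\|+t(1+6\|V_0\|)\le3\|V_0\|+1$. ∎

*Proof of Theorem 5.2.* Apply Proposition B.1 with $\zeta=0.01$. Replace $W$ by $W\Pi$ and $p$ by $p(\Pi\,\cdot)$, which leaves $\phi$ unchanged. Then apply Proposition C.1 with absolute oracle error $(3\|V\|+1)\eta\le M^{O(1)}\eta$. ∎

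## D Stability Under Complex Perturbations

Errors in the recovered prefix move a simulated query off the real subspace. The next lemma shows that the effect is independent of the degree wherever the norm is not very small. This covers all queries of Proposition C.1.

**Lemma D.1.** Let $h$ be the polynomial $p_\ell^{q_\ell}$. Let $u$ be real, and let $\Delta$ be complex with $\|\Delta\|\le s$. Then
$$\big||h(u+\Delta)|^{1/q_\ell}-p_\ell(u)\big|\le\begin{cases}4s&\text{if }p_\ell(u)\ge4q_\ell s,\\5q_\ell s&\text{in all cases.}\end{cases}$$

*Proof.* Write $\beta=p_\ell(u)$, and assume $s>0$. The coefficients of $h$ are nonnegative, so
$$|h(u+\Delta)-h(u)|\le h(|u|+|\Delta|)-h(|u|)\le(\beta+s)^{q_\ell}-\beta^{q_\ell}.$$
If $\beta\ge4q_\ell s$, then $|h(u+\Delta)|=\beta^{q_\ell}(1+x)$ with $|x|\le2q_\ell s/\beta\le1/2$. The bound $|(1+x)^{1/q_\ell}-1|\le2|x|/q_\ell$ gives the first case. Otherwise both numbers lie in $[0,\beta+s]\subset[0,5q_\ell s]$. ∎

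## E Proof of the Main Theorem

*Proof of Theorem 5.1.* Put
$$M=K^3,\qquad\zeta=\frac1{100L},\qquad\eta_0=q2^{-B}.$$
Let $R=K^{O(1)}$ be an upper bound for $3\|V\|+1$ in Proposition B.1, and set
$$\Gamma=36000\,kM^{10}R,\qquad s_\ell=6kM^7\Gamma^{\ell-1}\eta_0.$$
Since $\Gamma=K^{O(1)}$ and $q\le K^L$, the constant in $B$ can be chosen so that $q\Gamma^L\eta_0\le\delta K^{-C'}$ for any fixed $C'$. This implies every smallness condition used below.

We prove by induction that, after relabeling,
$$\epsilon_\ell:=\|\widehat W_\ell-\overline W_\ell\|\le\Gamma^\ell\eta_0.$$
Assume this for all $j<\ell$, and consider the simulated query (2) at a unit vector $y$.

**Size of the Backward Iterates.** By Lemma A.2, $\sigma_{\min}(\widehat W_j)\ge1/(2M)$. Thus
$$\|z_{j-1}\|\le2M\sqrt r\,\|z_j\|^{1/k}\le M^2\|z_j\|^{1/k}.$$
Since $k\ge4$, all the $z_j$ have norm at most $M^3$.

**Error of the Forward Pass.** Let $\widetilde z_0=z_0$ and $\widetilde z_j=(\overline W_j^\top\widetilde z_{j-1})^k$, and put $d_j=\|\widetilde z_j-z_j\|$. Then $\overline W_j^\top\widetilde z_{j-1}=\xi_j+\Delta_j$, where
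$$\|\Delta_j\|\le M^3\epsilon_j+Md_{j-1}.$$
We have $\|\xi_j\|_\infty\le M^{3/k}$. As long as $\|\Delta_j\|\le1/k$, it follows that
$$d_j\le k\|\Delta_j\|\,(M^{3/k}+1/k)^{k-1}\le3kM^6(\epsilon_j+d_{j-1}).$$
Starting from $d_0=0$, induction gives both $\|\Delta_j\|\le1/k$ and $d_j\le6kM^6\Gamma^j\eta_0$. Hence, with $h$ as in Lemma D.1,
$$f^\star(z_0)=h(\overline W_\ell^\top y+\Delta),\qquad\|\Delta\|\le s_\ell.$$

**Error of the Oracle.** The query returns $|f^\star(z_0)|^{1/q}$ within $M^32^{-B}\le1/q$. Also $|f^\star(z_0)|^{1/q_\ell}\le M+s_\ell\le2M$. Raising the answer to the power $k^{\ell-1}\le q$ therefore gives $|f^\star(z_0)|^{1/q_\ell}$ within $6M^4\eta_0\le s_\ell$. By Lemma D.1 and homogeneity,
$$|\widetilde\phi_\ell(x)-\phi_\ell(x)|\le\begin{cases}5s_\ell\|x\|&\text{if }\phi_\ell(x)\ge4qs_\ell\|x\|,\\6qs_\ell\|x\|&\text{in all cases.}\end{cases}$$

**Recovery of Layer $\ell$.** The second bound suffices for Proposition B.1. Since $4qs_\ell R\le1/2$, the first bound gives the hypothesis of Proposition C.1 with $\eta=5Rs_\ell$. Therefore
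$$\epsilon_\ell\le6000M^3Rs_\ell=\Gamma^\ell\eta_0,$$
up to a signed permutation of the columns.

The permutation is a relabeling of neurons, which we carry to the next layer. Signs do not affect the activations. For $\ell\ge2$ we fix them by making each column sum positive, which is correct because the true column sums are at least $1/M$. This closes the induction.

**Total Complexity.** Layer $\ell$ uses $\widetilde O(r^{24}\log K)+O(r_{\ell-1}r_\ell B)$ queries and fails with probability at most $\zeta$. Summing over the layers gives the stated bounds. All other work is linear algebra on matrices of size at most $d^2$, root extraction and repeated squaring. ∎

*Proof of Corollary 5.3.* Replace $\overline W_\ell$ by $\widehat W_\ell$ for $\ell=1,2,\dots$ in turn. At step $\ell$, the value at $x$ changes from $p_\ell(\overline W_\ell^\top y)^{q_\ell}$ to $p_\ell(\widehat W_\ell^\top y)^{q_\ell}$, with the same vector $y$.

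If $\ell\ge2$, then $y\ge0$ and
$$p_\ell(\overline W_\ell^\top y)=p_{\ell-1}(y^{1/k})^k\ge\|y\|_\infty.$$
If $\ell=1$, then $p_1(\overline W_1^\top y)\ge\|y\|/(M\sqrt d)$. So step $\ell$ multiplies the value by a factor between $(1-\delta M\sqrt d)^{q_\ell}$ and $(1+\delta M\sqrt d)^{q_\ell}$. Since $\sum_\ell q_\ell\le2q$, it suffices to take $\delta=\varepsilon/(8qM\sqrt d)$. ∎

*Proof of Corollary 5.4.* Let $z=u+iv$ and $\vartheta_j=2\pi j/(2q+1)$. Comparing Fourier coefficients gives the identity used by Tang et al. (2026, Section 4.1):
$$f^\star(z)=\frac{2^q}{2q+1}\sum_{j=0}^{2q}e^{iq\vartheta_j}f^\star(u\cos\vartheta_j+v\sin\vartheta_j).$$
Each real value is at most $(M\|z\|)^q$. Relative error $(2^{B+1}M)^{-q}$ in these values gives $f^\star(z)$ within $(2^{-B}\|z\|)^q$. Taking $q$-th roots yields a $B$-bit query.

Under the assumptions of Tang et al., all singular values lie in $[1/(\kappa\sqrt d),\kappa]$, by their Lemma A.1 and the normalization of $a$. Their row-balance condition gives an entry at least $1/(\kappa d)$ in every higher-layer row. So Assumption 3.3 holds with the stated $K$.

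In their normalization, the columns of $W_1$ have unit $\ell_2$ norm and those of later layers have unit $\ell_1$ norm. Thus $\lambda_{\ell,j}$ is the corresponding norm of column $j$ of $\Lambda_{\ell-1}^k\overline W_\ell$, and
$$W_\ell=\Lambda_{\ell-1}^k\overline W_\ell\Lambda_\ell^{-1},\qquad a=\Lambda_{L-1}^k\mathbf 1.$$
By $k\le K$ and the bounds in the proof of Lemma A.2, each step of this recursion is $K^{O(1)}$-Lipschitz within distance $K^{-O(1)}$ of the true values. It therefore suffices to run Theorem 5.1 with accuracy $\delta K^{-CL}$, which changes $B$ by a constant factor. ∎

## F Proofs of the Lower Bounds

*Proof of Proposition 3.6.* For fixed $x\ne0$, the spherical cap bound gives
$$\Pr\big[\|W^\top x\|_\infty>\|x\|/2\big]\le2re^{-r/8}.$$
Run the algorithm with the answers $\|x\|/2$. Its queries and its output are then independent of $W$. The true run coincides with this run unless one of the queries falls in the displayed event. A union bound over the $t$ queries and the output proves the claim. ∎

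*Proof of Proposition 3.7.* Let $m=d-2$, and let $\sigma$ be uniform on $\{0,1\}^m$. Take $a=\mathbf 1$, and let every hidden weight matrix other than $W_2$ be the identity. Let $W_2$ have columns $e_1,\dots,e_m$ and
$$b=\frac2m\sum_{i\le m}e_i+e_{m+1}+e_{m+2},\qquad w_\sigma=\frac3m\sum_{i\le m}\sigma_ie_i+\frac12e_{m+2}.$$
This matrix is block triangular, and both it and its inverse have norm $O(1)$. Every row contains a $1$. With $s=x^k$, the network is
$$f_\sigma(x)=f_\varnothing(x)+\langle w_\sigma,s\rangle^{q_2},\qquad f_\varnothing(x)=\sum_{i\le m}s_i^{q_2}+\langle b,s\rangle^{q_2}.$$

**A Fixed Query Reveals Nothing.** Fix a real $x\ne0$, and put $\rho=\max\{s_1,\dots,s_m,\langle b,s\rangle\}$. The mean of $\langle w_\sigma,s\rangle$ is at most $\frac34\langle b,s\rangle\le\frac34\rho$, and each bit of $\sigma$ changes it by at most $3\rho/m$. Hoeffding's inequality gives
$$\Pr[\langle w_\sigma,s\rangle>7\rho/8]\le e^{-m/288}.\tag{7}$$
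Outside this event, $f_\varnothing(x)$ approximates $f_\sigma(x)$ with relative error at most $(7/8)^{q_2}\le2^{-q_2/6}$.

Let the oracle answer $f_\varnothing(x)$ outside the event and $f_\sigma(x)$ on it. Fix the algorithm's randomness. Except with probability $te^{-m/288}$, the algorithm sees only values of $f_\varnothing$, and so it outputs a function $\widehat f$ that does not depend on $\sigma$.

**A Fixed Output Is Rarely Correct.** Draw $\sigma$ and $\sigma'$ independently, and take $x=(\sigma,0,0)$. Then $\rho=\max\{1,2|\sigma|/m\}$. Except with probability $e^{-m/72}$ we have $|\sigma|\ge5m/12$, and then
$$f_\sigma(x)\ge(3|\sigma|/m)^{q_2}\ge(5\rho/4)^{q_2}.$$
By (7), $f_{\sigma'}(x)\le d\rho^{q_2}$ except with probability $e^{-m/288}$.

Since $(5/4)^{q_2}>4d$, the function $\widehat f$ is within a factor $2$ of both networks with probability at most $2e^{-m/288}$. By independence, it is within a factor $2$ of $f_\sigma$ with probability at most $\sqrt2\,e^{-m/576}$. Adding $te^{-m/288}$ proves the claim. ∎
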